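\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\title{On constant rank factorizations of a conic relaxation\\ for sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong (2016) observed that the semidefinite relaxation of Dong, Chen and Linderoth recovers sparse signals from few observations, and proposed solving it by low rank factorization. We prove that a constant rank suffices for every design matrix, whatever its dimensions and condition number. With $q\ge5$ auxiliary columns, every local minimizer of the factorization is as good as the semidefinite optimum for a sparsity budget reduced by the factor $(1-4/q)^2$. No such guarantee exists for $q\le4$. If the relaxation has a certificate of exactness with relative margin $\delta$ and $q>4+4/\delta$, then the best subset solution is the only local minimizer, and the order $1/\delta$ cannot be improved. For the Gaussian ensemble we find the sharp sample size at which the relaxation recovers the true support. If the ridge parameter is at least of the order of the sample size, one auxiliary column suffices all the way down to this threshold.
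\end{abstract}

\section{A low rank factorization for sparse linear regression}

Let $X\in\Rbb^{n\times p}$, $y\in\Rbb^n$, $\rho>0$, and let $1\le k<p$ be an integer. Best subset selection with a ridge term is the problem
\begin{equation}\label{l0}
\min_{\|b\|_0\le k}\ f(b),\qquad f(b):=\|Xb-y\|^2+\rho\|b\|^2. \tag{$\ell_0$}
\end{equation}
Put $Q:=X^TX+\rho I$. For a symmetric matrix $H$ and a vector or matrix $V$ we write $H[V]:=\tr(V^THV)$, and we use the convention $0/0=0$. The semidefinite relaxation of Dong, Chen and Linderoth \cite{DCL}, also called the optimal perspective relaxation, is
\begin{equation}\label{SDP}
\nu(k):=\min_{b,B}\Big\{f(b)+\langle Q,B-bb^T\rangle\ :\ B\succeq bb^T,\ \ \sum_i\frac{b_i^2}{B_{ii}}\le k\Big\}. \tag{$SDP$}
\end{equation}
The function $\nu$ is defined and convex for all real $k\ge0$, and $\nu(0)=\|y\|^2$.

Dong \cite{Dong} proved that (\ref{SDP}) dominates the Boolean relaxation of Pilanci, Wainwright and El Ghaoui \cite{PWG}, characterized its exactness, and found in simulations that it needs considerably fewer observations. Its drawback is the $p\times p$ matrix variable, and \cite{Dong} ends by proposing to factor that variable. Following Burer and Monteiro \cite{BM}, write $B=bb^T+UU^T$, where $U\in\Rbb^{p\times q}$ has rows $u_i$. With
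\[
B_i:=b_i^2+\|u_i\|^2,\qquad z_i:=b_i^2/B_i\in[0,1],
\]
we obtain
\begin{equation}\label{LR}
\min_{b,U}\ F(b,U):=f(b)+Q[U]\qquad s.t.\quad Z(b,U):=\sum_i z_i\le k. \tag{$LR_q$}
\end{equation}
For $q=0$ this is (\ref{l0}), which generically has a local minimizer on each of the $\binom pk$ supports. For $q=p$ it is (\ref{SDP}). The question is how large $q$ must be before local minimizers can be trusted.

The general theory asks for a rank that grows with the dimension. For smooth semidefinite programs with $m$ constraints, a rank of about $\sqrt{2m}$ excludes spurious local minimizers for generic costs \cite{BVB}, and this is essentially necessary even when the solution has rank one \cite{WW}. More is known for programs of Max-Cut type. The authors of \cite{MMMO} showed that local optima of rank $r$ lose an $O(1/r)$ fraction of the range of the objective; see \cite{Groth} for a wider class with polyhedral constraints. When such a relaxation is exact, a rank above the condition number of the certificate suffices, and this bound is sharp \cite{Ling,REW}. A diagonal preconditioner is allowed in \cite{McRae}. These results do not cover (\ref{LR}), whose feasible set is unbounded and whose constraint is discontinuous at every sparse point $(b,0)$. Hou, Nguyen, Toh and Wang \cite{Hou} use the same factorization of $B$ in a solver for (\ref{SDP}), and obtain global convergence from additional steps in the full matrix space. We know of no earlier guarantee for (\ref{LR}) at a fixed rank.

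In Section \ref{sec:cert} we give guarantees that do not depend on $n$, $p$, $k$ or the conditioning of $Q$, together with lower bounds of the same order. Section \ref{sec:gauss} determines the recovery threshold for the Gaussian ensemble and shows when $q=1$ attains it.

We begin with an identity that is used throughout. Let $t:=X^Ty-Qb=-\frac12\nabla f(b)$. We call $(\lambda,\theta)\in\Rbb_+\times\Rbb^p$ a \emph{multiplier} at a feasible point $(b,U)$ if, with $d_i:=\lambda\theta_i^2$ and $D:=\diag(d)$,
\begin{equation}\label{kkt}
\theta_iB_i=b_i\ \ \forall i,\qquad t=\lambda\theta-Db,\qquad (Q-D)U=0,\qquad \lambda(Z-k)=0.
\end{equation}
In that case $\theta_ib_i=z_i$ and $t_i=\lambda\theta_i(1-z_i)$. We also put
\[
\omega_i:=z_i(1-z_i),\qquad \omega:=\sum_i\omega_i,
\]
so that (\ref{kkt}) gives $\omega_i=\theta_i^2\|u_i\|^2$ and $Q[U]=D[U]=\lambda\omega$.

\begin{lemma}\label{lem:id}
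Let $(\lambda,\theta)$ be a multiplier at $(b,U)$. Let $(b',U')$ be any point, with any number of columns, and mark its quantities with primes. Then
\begin{align}
F'-F&=(Q-D)[b'-b]+(Q-D)[U']+\lambda k-\lambda\sum_i(2\theta_ib_i'-\theta_i^2B_i')\label{id1}\\
&=(Q-D)[b'-b]+(Q-D)[U']+\lambda(k-Z')+\lambda\sum_i\pi_i,\label{id2}
\end{align}
where $\pi_i:=(b_i'-\theta_iB_i')^2/B_i'\ge0$.
\end{lemma}
\begin{proof}
We have
\[
F'+\lambda\sum_i(2\theta_ib_i'-\theta_i^2B_i')=\big\{f(b')+2\lambda\theta^Tb'-D[b']\big\}+(Q-D)[U'].
\]
The term in braces is a quadratic with Hessian $2(Q-D)$ that is stationary at $b$. At $(b,U)$ the last term vanishes and the left side equals $F+\lambda k$. This gives (\ref{id1}). For (\ref{id2}) use $2\theta_ib_i'-\theta_i^2B_i'=z_i'-\pi_i$.
\end{proof}

\section{Certificates from local minimizers}\label{sec:cert}

A \emph{certificate} for a $k$-sparse vector $b^*$ is a multiplier $(\lambda^*,\theta^*)$ at $(b^*,0)$ with $D^*\preceq Q$. It has \emph{margin} $\delta$ if $D^*\preceq(1-\delta)Q$. By (\ref{id2}), every feasible $(b,U)$ then satisfies
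\begin{equation}\label{growth}
F(b,U)-f(b^*)\ge(Q-D^*)[b-b^*]+(Q-D^*)[U]\ge\delta\big(Q[b-b^*]+Q[U]\big).
\end{equation}
So a certified vector solves both (\ref{SDP}) and (\ref{l0}), uniquely if $\delta>0$. If $b^*$ has support $S$ and $t^*:=X^Ty-Qb^*\neq0$, then (\ref{kkt}) says that $\lambda^*>0$, $|S|=k$, $t_S^*=0$, and
\begin{equation}\label{dstar}
d_i^*=\lambda^*/b_i^{*2}\quad(i\in S),\qquad d_j^*=t_j^{*2}/\lambda^*\quad(j\notin S).
\end{equation}
Up to scaling this is the certificate in Theorem 2 of \cite{Dong}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X,y,\rho,k$ be arbitrary and let $(b,U)$ be a local minimizer of (\ref{LR}).
\begin{enumerate}
\item[(a)] If $q\ge1$ and $U=0$, then $b$ has a certificate and so solves (\ref{l0}).
\item[(b)] If $q\ge5$, then $\ \nu(k)\le F(b,U)\le\nu\big((1-4/q)^2k\big)$.
\item[(c)] If some $b^*$ has a certificate with margin $\delta>0$ and $q>4+4/\delta$, then $(b,U)=(b^*,0)$.
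\end{enumerate}
\end{theorem}

By convexity of $\nu$, part (b) implies $\|y\|^2-F(b,U)\ge(1-4/q)^2(\|y\|^2-\nu(k))$. It also shows that the value of any local minimizer for a budget of at least $(1-4/q)^{-2}k$ is a valid lower bound for (\ref{l0}). Neither the number five nor the orders $1/q$ and $1/\delta$ can be improved.

\begin{theorem}\label{thm:lower}
Let $q\ge1$.
\begin{enumerate}
\item[(a)] If $\max\{0,1-4/q\}<\eta<1$, there is an instance in which (\ref{LR}) has a local minimizer with $F(b,U)>\nu(\eta k)$.
\item[(b)] If $0<\delta<1/(3q-2)$, there is an instance with a certificate of margin $\delta$ in which (\ref{LR}) has a local minimizer that is not global.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:lower} is proved in the appendix. So is the next lemma, which supplies optimality conditions in spite of the discontinuity of $Z$.

\begin{lemma}\label{lem:soc}
Let $q\ge1$. Every local minimizer $(b,U)$ of (\ref{LR}) has a multiplier with the following properties. If $U=0$, then $D\preceq Q$. If $U\ne0$, then $\lambda,\omega>0$, and
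\begin{equation}\label{soc}
\ell=0\quad\Longrightarrow\quad (Q-D)[\xi]+(Q-D)[\Delta]+\lambda\|a\|^2\ge0
\end{equation}
for all $\Delta\in\Rbb^{p\times q}$ and all $\xi\in\Rbb^p$ supported on $A:=\{i:B_i>0\}$. Here
\[
a_i:=\frac{(1-2z_i)\xi_i-2\theta_i\langle u_i,\Delta_i\rangle}{\sqrt{B_i}}\ \ (i\in A),\qquad
\ell:=\sum_{i\in A}\theta_i\big((1-z_i)\xi_i-\theta_i\langle u_i,\Delta_i\rangle\big).
\]
\end{lemma}

The key observation is that the curvature term $\lambda\|a\|^2$ can be bounded by $D$ itself, and that in each row it sees only one of $q$ directions. This reflects the fact that $u\mapsto(b^2+\|u\|^2)^{-1}$ is superharmonic in dimension four and above. Averaging second order conditions over directions is standard \cite{BBV,MMMO}. On products of spheres the directions have to be projected row by row, which brings in a condition number. Here they do not.

\begin{lemma}\label{lem:key}
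The multiplier in Lemma \ref{lem:soc} satisfies $(1-4/q)D\preceq Q$.
\end{lemma}
\begin{proof}
We may assume $U\neq0$. Fix $x\in\Rbb^p$ and a unit vector $g\in\Rbb^q$. Take
\[
\xi=0,\qquad\Delta=xg^T-sU,\qquad s=\frac{1}{D[U]}\sum_id_ix_i\langle u_i,g\rangle .
\]
Then $\ell=0$, and $(Q-D)[\Delta]=(Q-D)[x]$ because $(Q-D)U=0$. With $\hat u_i:=u_i/\|u_i\|$ and $\|u_i\|^2\le B_i$,
\[
\lambda\|a\|^2\le4\sum_id_i\big(x_i\langle\hat u_i,g\rangle-s\|u_i\|\big)^2\le4\sum_id_ix_i^2\langle\hat u_i,g\rangle^2 .
\]
The second inequality holds because our $s$ is the minimizer of the middle sum. Averaging (\ref{soc}) over $g$ in an orthonormal basis gives $(Q-D)[x]+\frac4qD[x]\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is contained in Lemma \ref{lem:soc}.

The first inequality in (b) is clear. Put $\alpha=1-4/q$, and let $(b',U')$ have any number of columns and $Z'\le\alpha^2k$. By Lemma \ref{lem:key}, $Q-D\succeq-(1-\alpha)D$. Also
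\[
D[b'-b]+D[U']=\lambda\sum_i\big(\theta_i^2B_i'-2z_i\theta_ib_i'+z_i^2\big).
\]
With $c_i:=1-(1-\alpha)z_i\in[0,1]$, identity (\ref{id1}) therefore gives
\[
F'-F\ge\lambda k+\lambda\sum_i\big(\alpha\theta_i^2B_i'-2c_i\theta_ib_i'-(1-\alpha)z_i^2\big)\ge\lambda\Big(k-\frac{Z'}{\alpha}-(1-\alpha)k\Big)\ge0 .
\]
We used $\alpha\theta_i^2B_i'-2c_i\theta_ib_i'\ge-c_i^2z_i'/\alpha$ and $\sum_i z_i^2\le k$.

For (c) let $h=b-b^*$. By (\ref{id2}) and Lemma \ref{lem:key},
\[
f(b^*)-F(b,U)\ge(Q-D)[h]\ge-\tfrac{4}{q-4}\,Q[h].
\]
Adding (\ref{growth}) yields $0\ge\big(\delta-\frac4{q-4}\big)Q[h]+\delta Q[U]$. Both coefficients are positive, so $h=0$ and $U=0$.
\end{proof}

\subsection{A gradient method for (\ref{l0})}

The proof survives smoothing, so it applies to plain gradient descent. Let $y\ne0$ and $\Lambda:=2\|y\|^2/k$. For $\mu>0$ define
\[
Z_\mu:=\sum_i\frac{b_i^2}{B_i+\mu},\qquad \Phi_\mu(b,U):=F(b,U)+\Lambda\mu\log\big(1+e^{(Z_\mu-k)/\mu}\big).
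\]
The function $\Phi_\mu$ is real analytic and coercive. Its gradient is Lipschitz, say with constant $L$, and costs $O(npq)$ operations.

\begin{proposition}\label{prop:gd}
Suppose that $b^*$ has a certificate with margin $\delta>0$ and that $q>4+4/\delta$. From almost every starting point, gradient descent on $\Phi_\mu$ with a fixed step size below $1/L$ converges to a point with
\[
Q[b-b^*]+Q[U]\le\frac{\mu\,(\tr Q+\Lambda)}{\delta-4/(q-4)} .
\]
\end{proposition}
\begin{proof}
For such step sizes, a bounded gradient descent sequence on an analytic function converges to a critical point \cite{AMA}. The starting points that lead to a critical point with a negative Hessian eigenvalue form a null set \cite{Lee}. So let $(b,U)$ be critical with positive semidefinite Hessian. Put
\[
r=Z_\mu-k,\qquad \lambda=\frac{\Lambda}{1+e^{-r/\mu}},\qquad\theta_i=\frac{b_i}{B_i+\mu},\qquad d_i=\lambda\theta_i^2 .
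\]
Criticality means $t=\lambda\theta-Db$ and $(Q-D)U=0$. Whenever $\sum_id_i\langle u_i,\Delta_i\rangle=0$, the Hessian in the direction $(0,\Delta)$ gives
\[
(Q-D)[\Delta]+4\sum_i\frac{d_i\langle u_i,\Delta_i\rangle^2}{B_i+\mu}\ge0 .
\]
The proof of Lemma \ref{lem:key}, with $s=0$ if $D[U]=0$, now shows $(1-4/q)D\preceq Q$.

Let $h=b-b^*$. Since $\sum_i(2\theta_ib_i-\theta_i^2B_i)\ge Z_\mu$, the computation in Lemma \ref{lem:id} gives
\[
f(b^*)-F\ge(Q-D)[h]+\lambda r\ge-\tfrac4{q-4}Q[h]+\lambda r .
\]
Since $\sum_i(2\theta_i^*b_i-\theta_i^{*2}B_i)\le Z_\mu+\mu\|\theta^*\|^2$, identity (\ref{id1}) at $(b^*,0)$ gives
\[
F-f(b^*)\ge\delta\big(Q[h]+Q[U]\big)-\lambda^*r-\mu\tr Q .
\]
After adding the two, it remains to show $(\lambda^*-\lambda)r\le\Lambda\mu$. We have $\lambda^*k=D^*[b^*]\le Q[b^*]=\|y\|^2-f(b^*)$, so $\lambda^*\le\Lambda/2$. If $r\ge0$, then $\lambda\ge\lambda^*$. If $r<0$, then $(\lambda^*-\lambda)r\le\lambda|r|\le\Lambda|r|e^{-|r|/\mu}\le\Lambda\mu$.
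\end{proof}

For small $\mu$, ridge regression on the $k$ largest entries of $|b|$ returns $b^*$ exactly. We make no claim about the number of iterations.

\section{The threshold of exact recovery for the Gaussian ensemble}\label{sec:gauss}

We now take the model simulated in \cite{Dong}. The entries of $X$ are i.i.d.\ $N(0,1)$, the signal $\beta^*\in\{0,\pm1\}^p$ has support $S$ of size $k$, and $y=X\beta^*+\gamma w$ with $\gamma\ge0$ and an independent $w\sim N(0,I_n)$. Let $b^*$ minimize $f$ among vectors supported on $S$. We let $p\to\infty$, with $n,k,\rho,\gamma$ depending on $p$, and assume
\begin{equation}\label{regime}
k=o(\min\{n,p\}),\qquad |n-p|+\rho\ge cp
\end{equation}
for a constant $c>0$. The second condition excludes only the case where $n/p\to1$ and $\rho/p\to0$ together. ``With high probability'' means with probability tending to one.

Let $\bar\rho$ be the positive solution of $\bar\rho=\rho+n\bar\rho/(\bar\rho+p)$. It satisfies $\rho+(n-p)_+\le\bar\rho\le n+\rho$. Define
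\begin{equation}\label{nstar}
\sigma^2:=\gamma^2+\frac{k\rho^2}{(n+\rho)^2},\qquad
n^*:=2\sigma^2\Big(\sqrt{\log k}+\frac{n+\rho}{\bar\rho}\sqrt{\log p}\Big)^2 .
\end{equation}

\begin{theorem}\label{thm:gauss}
Assume (\ref{regime}), and fix $\varepsilon\in(0,1)$ and $0<\delta<1-(1+\varepsilon)^{-1/2}$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $n\le(1-\varepsilon)n^*$, then $(b^*,b^*b^{*T})$ does not solve (\ref{SDP}), and $(b^*,0)$ is not a local minimizer of (\ref{LR}) for any $q\ge1$.
\item[(b)] If $n\ge(1+\varepsilon)n^*$, then $b^*$ has a certificate with margin $\delta$. Hence $(b^*,0)$ is the only local minimizer of (\ref{LR}) for every $q>4+4/\delta$.
\item[(c)] If $n\ge(1+\varepsilon)n^*$ and $\rho+(n-p)_+\ge cn$, then $(b^*,0)$ is the only local minimizer of (\ref{LR}) for every $q\ge1$.
\end{enumerate}
\end{theorem}

In case (c), passing from $p$ to $2p$ variables removes all but one of the $\binom pk$ local minimizers of best subset selection.

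\subsection{Existence of a certificate}

We need two estimates, both proved in the appendix under (\ref{regime}).

\begin{lemma}\label{lem:spec}
Let $R:=\bar\rho\,Q^{-1}$ and let $\eta_p\to0$ be deterministic. With high probability $\|R\|=O(1)$, and
\[
\|D^{1/2}(R-I)D^{1/2}\|=o(1)
\]
uniformly over diagonal $D$ with $0\preceq D\preceq I$ and $\tr D\le\eta_pp$. In particular $\max_i|R_{ii}-1|=o(1)$.
\end{lemma}

\begin{lemma}\label{lem:signal}
Let $b_{\min}:=\min_{i\in S}|b_i^*|$ and $t_{\max}:=\|t^*\|_\infty$. With high probability
\[
b_{\min}=\frac{\sigma\sqrt n}{n+\rho}\Big[\Big(\frac{\sqrt n}{\sigma}-\sqrt{2\log k}\Big)_++o\big(\sqrt{\log p}\big)\Big],\qquad
t_{\max}=(1+o(1))\,\sigma\sqrt{2n\log p},
\]
and $\|t^*\|^2=o(p)\,t_{\max}^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(a) and (b)]
Let $\Gamma:=t_{\max}/(\bar\rho\,b_{\min})$. Since $\bar\rho\le n+\rho$, Lemma \ref{lem:signal} and (\ref{nstar}) give $1/\Gamma\le\sqrt{1-\varepsilon}+o(1)$ in case (a), and $1/\Gamma\ge\sqrt{1+\varepsilon}-o(1)$ in case (b).

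Suppose that $b^*$ has a certificate. Then $D^*\preceq Q$ implies $d_i^*(Q^{-1})_{ii}\le1$, so $d_i^*\le(1+o(1))\bar\rho$ for all $i$. By (\ref{dstar}), $d_i^*d_j^*=t_j^{*2}/b_i^{*2}$ for $i\in S$ and $j\notin S$. Hence $\Gamma\le1+o(1)$. So there is no certificate in case (a), and both claims follow from Theorem \ref{thm:main}(a).

In case (b) take $\lambda^*=t_{\max}b_{\min}$ in (\ref{dstar}). Then $d_i^*\le\Gamma\bar\rho$ for all $i$, and
\[
\tr D^*\le\big(k+\|t^*\|^2/t_{\max}^2\big)\Gamma\bar\rho=o(p)\,\Gamma\bar\rho .
\]
Lemma \ref{lem:spec} gives $\|D^{*1/2}Q^{-1}D^{*1/2}\|\le(1+o(1))\Gamma\le1-\delta$.
\end{proof}

\begin{remark}
Up to ties, the Boolean relaxation is exact at $S$ if and only if $t_{\max}<\rho\,b_{\min}$ \cite[Corollary 2]{PWG}. By Lemma \ref{lem:signal}, its threshold is (\ref{nstar}) with $\rho$ in place of $\bar\rho$. For example, if $\gamma=0$, $\rho=o(n)$ and $n/p\to\phi<1$, the Boolean relaxation needs $2k\log p$ observations and (\ref{SDP}) needs $2(1-\phi)^2k\log p$. The advantage observed in \cite{Dong} can therefore be arbitrarily large when $n$ is comparable to $p$. It disappears to first order when $n=o(p)$, because then $\bar\rho/\rho\to1$.
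\end{remark}

\subsection{One auxiliary column}

Lemma \ref{lem:key} says nothing for $q\le4$. We show instead that $D\preceq Q$ nearly holds once a few rows are removed, and that these rows contribute little to (\ref{id2}).

\begin{proof}[Proof of Theorem \ref{thm:gauss}(c)]
Now $\bar\rho$ is of order $n+\rho$. Also $\log p=O(n)$: if $n<p$ then $\rho\ge cn$, so $\sigma$ is bounded below, and $n\ge2\sigma^2\log p$. Hence with high probability all columns of $X$ have squared norm $O(n)$, and $\|X\|^2=O(n+p)$. Divide $f$ by $\bar\rho$, which rescales $Q$, $t$, $\lambda$ and $D$ and makes $R=Q^{-1}$. By the two lemmas and $\Gamma<1$,
\begin{equation}\label{facts}
\|R\|\le C,\qquad \max_iQ_{ii}\le C,\qquad k\|Q\|=o(p),\qquad\|t^*\|^2=o(p)\,b_{\min}^2 .
\end{equation}
The rest of the argument is deterministic. The constant $C$ may change from line to line, and no estimate depends on $q$ or on the local minimizer.

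A local minimizer with $U=0$ equals $(b^*,0)$, by Theorem \ref{thm:main}(a) and (\ref{growth}). Suppose there is one with $U\ne0$, and take its multiplier from Lemma \ref{lem:soc}. Put $h=b-b^*$ and $\mathcal E=Q[h]+Q[U]>0$.

\emph{Step 1: the entries of $D$ are bounded.}
For any direction $(\xi,\Delta)$, adding $(\ell/\omega)U$ to $\Delta$ makes $\ell$ vanish, preserves $(Q-D)[\Delta]$, and moves $a$ by at most $2|\ell|/\sqrt\omega$. So (\ref{soc}) implies, for any value of $\ell$,
\[
(Q-D)[\xi]+(Q-D)[\Delta]+\lambda\big(\|a\|+2|\ell|/\sqrt\omega\big)^2\ge0 .
\]
Fix $i$, a vector $x$ with $x_i=1$, and a unit vector $g\in\Rbb^q$. Choose $c_0,c_1$ with $c_0^2+c_1^2=1$ and $(1-2z_i)c_0=2\theta_i\langle u_i,g\rangle c_1$. Since $(1-2z_i)^2=1-4\omega_i$, we have $c_0^2\le4\omega_i$. In particular $c_0=0$ if $i\notin A$.

Take $\xi=c_0e_i$ and $\Delta=c_1xg^T$, and let $s^2:=\sum_{j\ne i}d_jx_j^2$. Row $i$ contributes nothing to $a$ and contributes $\theta_ic_0/2$ to $\ell$. Using Cauchy--Schwarz on the other rows, $\sqrt\lambda\|a\|\le2s$ and $\sqrt\lambda|\ell|\le\sqrt{d_i\omega_i}+s\sqrt\omega$. Therefore
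\begin{equation}\label{row}
d_i\le c_0^2Q_{ii}+c_1^2Q[x]+4\Big(2s+\sqrt{d_i\omega_i/\omega}\Big)^2 .
\end{equation}
From $QU=DU$ we get $\lambda d_i\omega_i=\|(QU)_i\|^2\le Q_{ii}Q[U]=Q_{ii}\lambda\omega$. So (\ref{row}) with $x=e_i$ gives $d_i\le5Q_{ii}\le C$.

\emph{Step 2: $\tr D=o(p)$.}
Identity (\ref{id2}) with $(b',U')=(b^*,0)$ reads
\begin{equation}\label{comp}
F-f(b^*)=\sum_i\chi_i-Q[h],\qquad \chi_i:=d_ih_i^2-\lambda\pi_i .
\end{equation}
Off $S$ we have $\pi_i=0$ and $\theta_ih_i=z_i$. On $S$ we have $\pi_i=(1-z_i+\theta_ih_i)^2$. Thus
\begin{equation}\label{chi}
\chi_i=\lambda z_i^2\le\sqrt{\lambda d_i}\,|h_i|\quad(i\notin S),\qquad \chi_i\le2(1-z_i)\sqrt{\lambda d_i}\,|h_i|\quad(i\in S).
\end{equation}
Since $Z=k$, we may put $W:=\sum_{i\in S}(1-z_i)=\sum_{i\notin S}z_i$, and then $0<\omega\le2W\le2k$. As $F\ge f(b^*)$, (\ref{comp}) and (\ref{chi}) give $Q[h]\le\lambda W+C\sqrt{\lambda WQ[h]}$. Together with $Q[U]=\lambda\omega$ this shows $\mathcal E\le C\lambda W$.

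For $i\in S$ we have $(1-z_i)b_i^{*2}\le h_i^2+\|u_i\|^2$, because the left side is the squared distance from $(b_i^*,0)$ to the span of $(b_i,u_i)$. Summing gives $Wb_{\min}^2\le C\mathcal E$, and so $b_{\min}^2\le C\lambda$.

At most $2k$ indices have $z_i>1/2$. The others satisfy $d_i\le4t_i^2/\lambda$. Since $t=t^*-Qh$, (\ref{facts}) yields
\[
\tr D\le Ck+\frac8\lambda\big(\|t^*\|^2+\|Q\|\,Q[h]\big)\le Ck+C\,\frac{\|t^*\|^2}{b_{\min}^2}+Ck\|Q\|=o(p).
\]
By Lemma \ref{lem:spec}, the matrix $N:=D^{1/2}(R-I)D^{1/2}$ has norm $o(1)$.

\emph{Step 3: few entries of $D$ are large.}
Let $J:=\{i:d_i>1+\delta/2\}$ and $Y:=D^{1/2}U$. The rows of $Y$ have squared norms $\lambda\omega_i$, and $U=RDU$ gives $(I-D)Y=NY$. Comparing Frobenius norms,
\[
\sum_{i\in J}\omega_i\le(2\|N\|/\delta)^2\,\omega=o(\omega).
\]
For $i\in J$ apply (\ref{row}) with $x=Re_i/R_{ii}$. Here $Q[x]=1/R_{ii}=1+o(1)$, $s\le\|Ne_i\|/R_{ii}=o(1)$, and $\omega_i/\omega=o(1)$. So $1+\delta/2\le C\omega_i+1+o(1)$, which means $\omega_i\ge\delta/C$. It follows that $|J|=o(\omega)$, and hence $\lambda|J|=o(\mathcal E)$.

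\emph{Step 4: contradiction.}
Let $D'$ be $D$ with the entries in $J$ set to zero. By Lemma \ref{lem:spec}, $D'\preceq(1+\delta/2+o(1))Q$. In (\ref{comp}) use $\chi_i\le d_ih_i^2$ off $J$ and (\ref{chi}) on $J$. This gives
\[
F-f(b^*)\le(\delta/2+o(1))\,Q[h]+C\sqrt{\lambda|J|\,Q[h]}\le(\delta/2+o(1))\,\mathcal E .
\]
By part (b) and (\ref{growth}), the left side is at least $\delta\mathcal E$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. {\em SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{BS} Z. Bai and J. W. Silverstein. {\em Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.

\bibitem{BBV} A. S. Bandeira, N. Boumal, and V. Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. In {\em COLT}, 2016.

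\bibitem{BVB} N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. {\em Comm. Pure Appl. Math.}, 73:581--608, 2020.

\bibitem{BM} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. {\em Math. Program.}, 95:329--357, 2003.

\bibitem{Dong} H. Dong. On the exact recovery of sparse signals via conic relaxations. arXiv:1603.04572, 2016.

\bibitem{DCL} H. Dong, K. Chen, and J. Linderoth. Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083, 2015.

\bibitem{Groth} The Grothendieck landscape for a class of SDPs. Preprint, arXiv:2612.40367.

\bibitem{Hou} D. Hou, T. P. D. Nguyen, K.-C. Toh, and G. Wang. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894, 2026.

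\bibitem{JBAS} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. {\em SIAM J. Optim.}, 20:2327--2351, 2010.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. {\em Math. Program.}, 176:311--337, 2019.

\bibitem{Ling} S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. {\em Found. Comput. Math.}, 2025.

\bibitem{McRae} A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. Preprint, 2025.

\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In {\em COLT}, 2017.

\bibitem{PH} I. R. Petersen and C. V. Hollot. A Riccati equation approach to the stabilization of uncertain linear systems. {\em Automatica}, 22:397--411, 1986.

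\bibitem{PWG} M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. {\em Math. Program.}, 151:63--87, 2015.

\bibitem{REW} F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103, 2024.

\bibitem{Ver} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WW} I. Waldspurger and A. Waters. Rank optimality for the Burer--Monteiro factorization. {\em SIAM J. Optim.}, 30:2577--2602, 2020.

\end{thebibliography}

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:soc}.}
\begin{proof}
\emph{The case $U=0$.} The statement is an analogue of the rank deficiency criterion in \cite{JBAS}, and the eigenvalue argument below is a form of a lemma of Petersen and Hollot \cite{PH}.

Varying $b_A$ shows $t_A=0$. If $t=0$, take $\lambda=0$. Otherwise $t_j\ne0$ for some $j\notin A$. Then $Z=k$, since otherwise the move to $\|u_j\|=\varepsilon$, $b_j=\varepsilon^{3/2}t_j$ would be feasible and decrease $F$ for small $\varepsilon$.

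Let $D_1$ be diagonal with entries $b_i^{-2}$ on $A$ and $0$ elsewhere, and let $D_2=\diag(t_i^2)$. The function
\[
\varphi(\lambda):=\lambda_{\max}(\lambda D_1+\lambda^{-1}D_2-Q),
\]
which is the one searched by bisection in \cite{Dong}, tends to $+\infty$ at both ends of $(0,\infty)$. Let $\lambda$ minimize it. If $\varphi(\lambda)\le0$, then (\ref{dstar}) gives the required multiplier.

Suppose $\varphi(\lambda)>0$. The left and right derivatives of $\varphi$ at $\lambda$ are the minimum and the maximum of $(D_1-\lambda^{-2}D_2)[x]$ over unit vectors $x$ in the top eigenspace. So some such $x$ has $D_1[x]=\lambda^{-2}D_2[x]$, and then $0<Q[x]<2D_2[x]/\lambda$. For $\lambda'$ slightly above $\lambda$ we have both $D_2[x]/\lambda'^2<D_1[x]$ and $Q[x]<2D_2[x]/\lambda'$. Make $\varepsilon x$ the first column of $U$, and set $b_j=\varepsilon^2t_jx_j^2/\lambda'$ for $j\notin A$. Up to $O(\varepsilon^4)$, this changes $Z$ by $\varepsilon^2(D_2[x]/\lambda'^2-D_1[x])<0$ and $F$ by $\varepsilon^2(Q[x]-2D_2[x]/\lambda')<0$. This contradicts local minimality.

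\emph{The case $U\ne0$.} If $Z<k$ or $\omega=0$, shrinking $U$ slightly preserves feasibility and decreases $F$. So $Z=k$ and $\omega>0$. Put $\theta_i=b_i/B_i$ on $A$. For $j\notin A$ fix any $\theta_j$, and consider only points with $b_j'=\theta_j\|u_j'\|^2$, for which
\[
z_j'=\frac{\theta_j^2\|u_j'\|^2}{1+\theta_j^2\|u_j'\|^2}.
\]
Near our point this is a smooth problem in $(b_A',U')$, and its first derivatives there do not depend on the chosen $\theta_j$. Its one constraint is regular, because the derivative of $Z$ along $(0,U)$ is $-2\omega$.

The first order conditions give $\lambda\ge0$ with $t_i=\lambda\theta_i(1-z_i)$ on $A$ and $QU=DU$. Since $Q[U]=\lambda\omega$, we have $\lambda>0$. Choosing $\theta_j=t_j/\lambda$ off $A$ completes (\ref{kkt}).

Along $(b_A+\varepsilon\xi_A,U+\varepsilon\Delta)$ the derivative of $Z$ is $2\ell$. Moreover $b'-b=\varepsilon\xi+O(\varepsilon^2)$, $\pi_i=\varepsilon^2a_i^2+O(\varepsilon^3)$ on $A$, and $\pi_j=O(\varepsilon^4)$ off $A$. By (\ref{id2}), the coefficient of $\varepsilon^2$ in $F+\lambda Z$ is the quadratic form in (\ref{soc}). So (\ref{soc}) is the second order necessary condition of the smooth problem.
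\end{proof}

\textbf{Proof of Theorem \ref{thm:lower}.}
\begin{proof}
\emph{Construction.} We choose the point first and the data afterwards. The rows in a set $A$ are $(b_i,u_i)=(s_i\tau,w_i)$, with $s_i\in\{\pm1\}$ and $w_i\in\{\pm e_1,\dots,\pm e_q\}$. Put $B=1+\tau^2$, $\theta_i=s_i\tau/B$ and $\lambda=B^2/\tau^2$.
\begin{enumerate}
\item[(a)] Each of the $4q$ pairs $(s,w)$ occurs $m\ge5$ times, and there are no other rows. Let $\tau^2=1/(m-1)$, $k=4q$ and $x=\one_A$.
\item[(b)] Each $w$ occurs once, with $s_i=\tau=1$. There is also a set $S$ of $k=q$ zero rows, on which $\theta_j=1/2$. Let $x=\one_A-2\cdot\one_S$.
\end{enumerate}
In both cases $Z=k$ and $D=I$. Let $P$ be the orthogonal projection onto $\one_A$, and let $\Pi$ be the orthogonal projection onto the complement of the span of $x$ and the columns of $U$. Set
\[
Q=I-\kappa P+K\Pi,\qquad 0<\kappa<\frac{4}{qB},
\]
and require also $\kappa<1$ in case (a). Then $QU=U$. As $K\to\infty$, $\lambda_{\min}(Q)$ tends to $1-\kappa|A|/\|x\|^2$, which is $1-\kappa$ in case (a) and $1-\kappa/3$ in case (b). So for large $K$ we can take $0<\rho<\lambda_{\min}(Q)$, $X=(Q-\rho I)^{1/2}$ and $y=X^{-1}(Qb+\lambda\theta-b)$. Then $(\lambda,\theta)$ is a multiplier at $(b,U)$.

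\emph{Local minimality.} Write a nearby point as
\[
b'=b+\zeta x+Uv+E_0,\qquad U'=UM^T+xg^T+E_1,
\]
where $\zeta\in\Rbb$ and $v,g\in\Rbb^q$ are small, $M$ is close to $I$, and the columns of $E=(E_0,E_1)$ lie in the range of $\Pi$. Let $r^2=\zeta^2+\|g\|^2$, and let $\|E\|$ be the Frobenius norm. Then
\begin{equation}\label{ex1}
(Q-I)[b'-b]+(Q-I)[U']\ge K\|E\|^2-\kappa\big(\sqrt{|A|}\,r+\|E\|\big)^2 .
\end{equation}
Next, $\lambda\pi_i=\psi_i^2/B_i'$ with $\psi_i:=B_i'-b_i'/\theta_i$. For $i\in A$,
\begin{align*}
\psi_i={}&\big(\|Mw_i\|^2+\langle v,w_i\rangle^2+r^2-1\big)+2\langle M^Tg+\zeta v,w_i\rangle\\
&+s_i(\tau-\tau^{-1})\zeta+s_i(\tau-\tau^{-1})\langle v,w_i\rangle+O(\|E\|).
\end{align*}
The four main terms are orthogonal as vectors in $\Rbb^A$, by their parities in $s$ and $w$; the last two vanish in case (b). We keep the second and the third. For $j\in S$ we have $\psi_j=4\zeta+O(r^2+\|E\|)$ and $B_j'\le1$. Hence for every $\varepsilon>0$, in a small enough neighborhood,
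\begin{equation}\label{ex2}
\lambda\sum_i\pi_i\ge|A|\Big(\frac{4\|g\|^2}{qB}+c_*\zeta^2-\varepsilon r^2\Big)-C_\varepsilon\|E\|^2 .
\end{equation}
Here $c_*=(\tau-\tau^{-1})^2/B>1$ in case (a), $c_*=8$ in case (b), and $C_\varepsilon$ does not depend on $K$. Since $\kappa<\min\{4/(qB),c_*\}$, the right sides of (\ref{ex1}) and (\ref{ex2}) have a nonnegative sum for small $\varepsilon$ and large $K$. By (\ref{id2}), $(b,U)$ is a local minimizer.

\emph{Conclusion of (a).} Choose $1-\eta<\kappa<\min\{1,4/q\}$. Then take $m$ so large that $\kappa<4/(qB)$ and $(1-\kappa)B<\eta$. Let $U'$ be the single column $\sqrt{B/\eta-\tau^2}\,\one_A$. Then $Z(b,U')=\eta k$, and $Q[U']\le(1-\kappa)pB/\eta<p=Q[U]$. So $\nu(\eta k)<F(b,U)$.

\emph{Conclusion of (b).} Let $b^*=b-x=2\cdot\one_S$. We have $t=\one_A+2\cdot\one_S$, so $t^*=t+Qx=(2-\kappa)\one_A$. With $\lambda^*=2(2-\kappa)$, formula (\ref{dstar}) gives $D^*=(1-\kappa/2)I$. As $K\to\infty$ its margin tends to
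\[
1-\frac{1-\kappa/2}{1-\kappa/3}=\frac{\kappa}{6-2\kappa},
\]
which tends to $1/(3q-2)$ as $\kappa\uparrow2/q$. By (\ref{growth}), $(b,U)$ is not a global minimizer.
\end{proof}

\textbf{Proof of Lemma \ref{lem:spec}.}
\begin{proof}
We use three standard facts \cite{BS,Ver}, each valid with high probability. First, $\|X^TX-nI\|=O(p+\sqrt{np})$. Second, if $n/p\to\phi\in(0,\infty)$, the nonzero eigenvalues of $X^TX/p$ are at least $(1-\sqrt\phi)^2-o(1)$. Third, in that case the spectral distribution of $X^TX/p$ tends to the Marchenko--Pastur law. Under this law the mean $m$ of $(x+\varrho)^{-1}$ satisfies $1/m=\varrho+\phi/(1+m)$, if $\varrho>0$ or if $\varrho=0$ and $\phi>1$.

We claim that $\|R\|=O(1)$ and $\tr R/p\to1$. Passing to subsequences, let $n/p\to\phi$ and $\rho/p\to\varrho$ in $[0,\infty]$. By (\ref{regime}), $|\phi-1|+\varrho\ge c$.
\begin{itemize}
\item If $\phi$ or $\varrho$ is infinite, then $\bar\rho$ and all eigenvalues of $Q$ are $(1+o(1))(n+\rho)$.
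\item If $\phi=0$, or if $\phi<1$ and $\varrho=0$, then $\rho/\bar\rho=1-n/(\bar\rho+p)\to1-\phi$. The least eigenvalue of $Q$ is $\rho$, with multiplicity $p-n$, and the others contribute $o(p/\rho)$ to $\tr Q^{-1}$.
\item In the remaining cases the spectrum of $Q/p$ stays in a compact subset of $(0,\infty)$. So $\tr Q^{-1}\to m$, while $p/\bar\rho\to m$ by the equation for $\bar\rho$.
\end{itemize}
This proves the claim.

The law of $R$ is invariant under orthogonal conjugation. Given its spectrum, concentration on the sphere shows that for a fixed unit vector $x$, the event $|R[x]-\tr R/p|>s\|R\|$ has probability at most $2e^{-c'ps^2}$, with $c'>0$ absolute. The unit spheres of all coordinate subspaces of dimension at most $\sqrt{\eta_p}\,p$ have $1/4$-nets of total size $e^{o(p)}$. So with high probability $\|R_{TT}-I\|=o(1)$ for all $|T|\le\sqrt{\eta_p}\,p$.

Given $D$, apply this to $T=\{i:d_i>\sqrt{\eta_p}\}$. The other blocks of $D^{1/2}(R-I)D^{1/2}$ have norm $O(\eta_p^{1/4})$. For the last assertion take $\eta_p\ge1/p$ and $D=e_ie_i^T$.
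\end{proof}

\textbf{Proof of Lemma \ref{lem:signal}.}
\begin{proof}
All $O$ and $o$ terms are in probability. Write $\beta=\beta_S^*$, $\hat\beta=\beta/\sqrt k$, $s=\rho/(n+\rho)$ and $G=X_S^TX_S$. Since $k=o(n)$, we have $\|G/n-I\|=o(1)$. Let $v=sX_S\beta+\gamma w$, which has law $N(0,\sigma^2I_n)$. The normal equations give
\[
e:=b_S^*-(1-s)\beta=(G+\rho I)^{-1}\zeta,\qquad\zeta:=X_S^Tv-ns\beta .
\]
The number $\hat\beta^T\zeta$ is a sum of $n$ independent centered terms of variance $O(\sigma^2)$. Given $v$, the component of $\zeta$ orthogonal to $\beta$ is $N(0,\|v\|^2(I-\hat\beta\hat\beta^T))$. So we can write $\zeta=\|v\|g+O(\sigma\sqrt n)\hat\beta$ with $g\sim N(0,I_k)$.

The vector $e'=e-\zeta/(n+\rho)$ has norm $o(\sigma\sqrt{nk}/(n+\rho))$. Its law is invariant under orthogonal maps that fix $\beta$, so $\|e'\|_\infty=O(\sqrt{(\log p)/k})\,\|e'\|$. Hence, uniformly in $i\in S$,
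\[
\beta_ib_i^*=\frac{\sigma\sqrt n}{n+\rho}\Big(\frac{\sqrt n}\sigma+\beta_ig_i+o\big(\sqrt{\log p}\big)\Big).
\]
The formula for $b_{\min}$ now follows from
\[
\min_i|a+\beta_ig_i|=\big(a-\sqrt{2\log k}\big)_++O(1),
\]
which holds for every deterministic sequence $a\ge0$. This is trivial for bounded $k$. For $k\to\infty$, the lower bound follows from $\|g\|_\infty\le\sqrt{2\log k}+O(1)$. For the upper bound let $a'=\min\{a,\sqrt{2\log k}\}$. The Gaussian measure of $[a'-2,a'-1]$, multiplied by $k$, tends to infinity, so with high probability this interval contains some $-\beta_ig_i$.

Finally, $\|X_Se\|=O(\sigma\sqrt k)$, so the residual $y-Xb^*=v-X_Se$ has norm $(1+o(1))\sigma\sqrt n$. We have $t_S^*=0$. Given $X_S$ and $w$, the other $p-k$ entries of $t^*$ are i.i.d.\ $N(0,\|y-Xb^*\|^2)$. This gives the formula for $t_{\max}$ and the bound $\|t^*\|^2=O(p/\log p)\,t_{\max}^2$.
\end{proof}

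\end{document}
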